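# A Short Correctness Proof of the Graphical EM Algorithm for Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Sato and Kameya (2001), the correctness of the *graphical EM algorithm* for parameterized logic programs, under the hypotheses of that theorem. The proof attaches a *potential* to the arrays of the algorithm. By concavity of the logarithm, no round of the outside pass increases it, and a comparison of its first and last values shows that the update improves the likelihood. This argument needs neither the chain rule, nor an enumeration of explanations, nor any theorem about EM.

We deduce that the algorithm terminates, that its limit points are stationary, and that it converges to any strict local maximizer near which it starts. An example shows that local maximality cannot be guaranteed from arbitrary initial values. We also recover the agreement with the naive EM algorithm, which turns out to require an additional hypothesis.

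## 1. Introduction

Learning algorithms based on dynamic programming are usually verified in two stages. One first shows that the tables hold certain expectations or derivatives, and then shows that an update made from these quantities improves the likelihood. Sato and Kameya (2001) treat the graphical EM algorithm in this way. Their Theorem 4.1 asserts that, under five conditions on a program, the algorithm finds parameters that (locally) maximize the likelihood.

In this paper the two stages become a single induction. We never ask what an outside probability means. We only check that the instructions which update it preserve an inequality.

The conclusion of the theorem needs a word of explanation. Its original proof reduces local maximization to the likelihood ascent of an EM algorithm, so the phrase has its customary EM meaning. Read literally, as a promise of a local maximizer from every initial value, it is false (Subsection 3.1). We prove the theorem in the EM sense with no added hypothesis on the program, and we prove the literal conclusion for sufficiently good initial values. The contributions are

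- a one-induction proof that the algorithm improves the likelihood,
- a precise form of the theorem, covering parameters on the boundary of the simplex, and
- an example showing that the original route, through equality with the naive EM algorithm, does not cover all programs satisfying the five conditions.

Section 2 fixes notation and Section 3 contains the proof. Section 4 compares it with earlier arguments, and Section 5 concludes. The naive algorithm is treated in Appendix A, on which the main proof does not depend.

## 2. Preliminaries

The definitions and the algorithm in this section are those of Sato and Kameya (2001).

### 2.1 Programs and Support Graphs

A *parameterized logic program* $DB=F\cup R$ consists of a set $F$ of ground *switch atoms* $\mathtt{msw}(i,n,v)$ and a set $R$ of definite clauses defining other predicates. Here $v$ ranges over a finite set $V_i$. Each pair $(i,n)$, called a *trial*, independently takes one value $v\in V_i$, with probability $\theta_{i,v}$. This produces a random set $\nu\subseteq F$ of true switch atoms, and $P_{DB}(\cdot\mid\theta)$ is the distribution of the least Herbrand model $M(\nu)$ of $R\cup\nu$. The likelihood of observed atoms $G_1,\dots,G_T$ is

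$$L(\theta)\stackrel{\text{def}}{=}\prod_{t=1}^T P_{DB}(G_t\mid\theta).$$

A *support graph* for $G_t$ is a list of distinct ground *table atoms* $\tau_0=G_t,\tau_1,\dots,\tau_K$, each with a finite set $\widetilde\psi(\tau_k)$ of *t-explanations*. We suppress their dependence on $t$. A t-explanation is a finite set of atoms, read as a conjunction. Clark's completion of the predicates defined in $R$ is required to prove

$$\tau_k\leftrightarrow\bigvee_{S\in\widetilde\psi(\tau_k)}S\qquad(0\le k\le K).\tag{1}$$

The least Herbrand model of a definite clause program satisfies its completion (Lloyd, 1984), so (1) is true in $M(\nu)$ for every $\nu\subseteq F$.

The five conditions are the following, required for all parameter values.

- **Uniqueness:** with probability one, exactly one observable atom is true.
- **Finite support:** each observable atom $G$ has finitely many *explanations*, i.e. minimal sets $E\subseteq F$ with $G\in M(E)$.
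- **Acyclic support:** each $S\in\widetilde\psi(\tau_k)$ is a subset of $F\cup\{\tau_{k+1},\dots,\tau_K\}$.
- **t-exclusiveness:** $P_{DB}(S\wedge S'\mid\theta)=0$ for distinct $S,S'\in\widetilde\psi(\tau_k)$.
- **Independence:** the atoms of a t-explanation $S$ are independent, so that $P_{DB}(S\mid\theta)=\prod_{A\in S}P_{DB}(A\mid\theta)$.

We use only the last three. Uniqueness is what entitles $L$ to be called a likelihood.

From now on $i$ ranges over the finitely many switch names in the support graphs, and $\Theta$ is the product of their probability simplices. For any vector $x=(x_{i,v})\ge0$, normalized or not, define from the bottom of each graph upward

$$\beta_x(\mathtt{msw}(i,n,v))=x_{i,v},\qquad \beta_x(S)=\prod_{A\in S}\beta_x(A),\qquad \beta_x(\tau)=\sum_{S\in\widetilde\psi(\tau)}\beta_x(S).\tag{2}$$

These are polynomials in $x$ with nonnegative coefficients. By (1), t-exclusiveness and independence, the probabilities $P_{DB}(\cdot\mid\theta)$ obey the same recursion with $x=\theta$. Hence

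$$L(\theta)=Z(\theta)\quad(\theta\in\Theta),\qquad\text{where}\quad Z(x)\stackrel{\text{def}}{=}\prod_{t=1}^T\beta_x(G_t).\tag{3}$$

We call $\theta\in\Theta$ with $L(\theta)>0$ *stationary* if, for each $i$, the derivatives $\partial\ln Z/\partial x_{i,v}$ at $\theta$ have a common value over those $v$ with $\theta_{i,v}>0$. This is the Lagrange condition. It says that $L$ has zero derivative along the smallest face of $\Theta$ containing $\theta$.

### 2.2 The Graphical EM Algorithm

An iteration starts from $\theta\in\Theta$ with $L(\theta)>0$ and computes the inside probabilities $\beta=\beta_\theta$ by (2). For each $t$ it then runs the following *outside pass*.

> Set $\mathcal Q[\tau_0]:=1$, and set all other $\mathcal Q[\tau_k]$ and all $\eta[t,i,v]$ to $0$.
>
> In round $k=0,1,\dots,K$, for each $S\in\widetilde\psi(\tau_k)$ with $\beta(S)>0$ and each $A\in S$:
>
> - if $A=\mathtt{msw}(i,n,v)$, add $\mathcal Q[\tau_k]\,\beta(S)$ to $\eta[t,i,v]$;
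> - otherwise, add $\mathcal Q[\tau_k]\,\beta(S)/\beta(A)$ to $\mathcal Q[A]$.

The new parameter vector $\theta^+$ is given by

$$\eta_{i,v}=\sum_{t=1}^T\frac{\eta[t,i,v]}{\beta(G_t)},\qquad N_i=\sum_{v\in V_i}\eta_{i,v},\qquad \theta^+_{i,v}=\frac{\eta_{i,v}}{N_i}.\tag{4}$$

The algorithm stops when an iteration raises $\ln L$ by less than a given $\varepsilon>0$.

A switch with $N_i=0$ keeps its old parameters. This convention and the test $\beta(S)>0$ matter only where the original code would compute $0/0$. Note that all array entries are nonnegative, and that $\theta_{i,v}=0$ implies $\eta[t,i,v]=0$. In weighted sums of logarithms, terms of weight zero are omitted.

## 3. Correctness of the Graphical EM Algorithm

### 3.1 Motivating Example

We first see how much can be true. Toss a coin `c` three times, with probability $p$ for the value 1 and $q=1-p$ for the value 0. The program has one rule for each of the eight outcomes. Its head is `odd` or `even` according to the number of 1s, as in

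```
odd :- msw(c,1,1), msw(c,2,0), msw(c,3,0).
```

With `odd` and `even` observable and the rule bodies as t-explanations, all five conditions hold. A single observation of `odd` has likelihood

$$L=p^3+3pq^2=\tfrac12+4\left(p-\tfrac12\right)^3,$$

whose only local maximizer on $[0,1]$ is $p=1$. The counts are $\eta_{\mathtt c,1}=(3p^3+3pq^2)/L$ and $\eta_{\mathtt c,0}=6pq^2/L$. Thus $p^+=(p^2+q^2)/(p^2+3q^2)$, and

$$p^+-p=\frac{q(q-p)^2}{p^2+3q^2},\qquad \frac12-p^+=\frac{q-p}{2(p^2+3q^2)}.$$

From every initial value in $(0,\frac12)$, the iterates therefore increase to the inflection point $\frac12$. Neither an iterate nor the limit is a local maximizer. So ascent and stationarity are what we can ask of an arbitrary run, whereas local maximality must depend on the initial value.

### 3.2 A Potential for the Outside Pass

The next lemma is the only place where we examine the outside pass.

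**Lemma 3.1** *Let $\eta$ be computed by (4) from $\theta\in\Theta$ with $L(\theta)>0$. If $x\ge0$ and $x_{i,v}>0$ whenever $\eta_{i,v}>0$, then*

$$\ln Z(x)-\ln Z(\theta)\ \ge\ \sum_{i,v}\eta_{i,v}\ln\frac{x_{i,v}}{\theta_{i,v}}.\tag{5}$$

(Proof) By continuity we may assume that every $x_{i,v}$ is positive. Fix $t$. For an atom $A$ with $\beta(A)>0$, put

$$u(A)\stackrel{\text{def}}{=}\ln\frac{\beta_x(A)}{\beta(A)}.$$

This is finite, because a nonzero polynomial with nonnegative coefficients is positive at $x$. Put $u(A)=0$ if $\beta(A)=0$. Every table atom $\tau$ satisfies

$$\sum_{S\in\widetilde\psi(\tau)}\beta(S)\sum_{A\in S}u(A)\ \le\ \beta(\tau)\,u(\tau).\tag{6}$$

Indeed, both sides vanish if $\beta(\tau)=0$. Otherwise the weights $\beta(S)/\beta(\tau)$ add up to one. Summing over the $S$ with $\beta(S)>0$, concavity of the logarithm gives

$$\sum_S\frac{\beta(S)}{\beta(\tau)}\ln\frac{\beta_x(S)}{\beta(S)}\ \le\ \ln\sum_S\frac{\beta_x(S)}{\beta(\tau)}\ \le\ u(\tau),$$

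which is (6).

Now define the potential

$$\Phi_k\stackrel{\text{def}}{=}\sum_{j=k}^{K}\mathcal Q[\tau_j]\,\beta(\tau_j)\,u(\tau_j)+\sum_{i,v}\eta[t,i,v]\ln\frac{x_{i,v}}{\theta_{i,v}},$$

where the arrays are read at the start of round $k$, or at the end of the pass if $k=K+1$. By acyclicity, round $k$ changes $\mathcal Q[\tau_j]$ only for $j>k$. The instruction executed for $S$ and $A$ adds exactly $\mathcal Q[\tau_k]\beta(S)u(A)$ to the potential, whichever branch is taken. After the round, the term $j=k$ is dropped. So by (6),

$$\Phi_{k+1}-\Phi_k=\mathcal Q[\tau_k]\left(\sum_{S\in\widetilde\psi(\tau_k)}\beta(S)\sum_{A\in S}u(A)-\beta(\tau_k)u(\tau_k)\right)\le0 .$$

Consequently

$$\beta(G_t)\ln\frac{\beta_x(G_t)}{\beta(G_t)}=\Phi_0\ \ge\ \Phi_{K+1}=\sum_{i,v}\eta[t,i,v]\ln\frac{x_{i,v}}{\theta_{i,v}}.$$

Divide by $\beta(G_t)$ and sum over $t$. Q.E.D.

### 3.3 The Gain in One Iteration

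Put $x=\theta^+$ in (5). The inequality $\ln z\ge1-1/z$ at $z=\sqrt{a/b}$ gives $a\ln(a/b)\ge2a-2\sqrt{ab}$. We apply it with $a=\eta_{i,v}$ and $b=N_i\theta_{i,v}$. Since both of these sum over $v$ to $N_i$, we obtain

$$\ln L(\theta^+)-\ln L(\theta)\ \ge\ \sum_{i,v}\eta_{i,v}\ln\frac{\eta_{i,v}}{N_i\theta_{i,v}}\ \ge\ \sum_{i,v}\left(\sqrt{\eta_{i,v}}-\sqrt{N_i\theta_{i,v}}\right)^2\stackrel{\text{def}}{=}D(\theta).\tag{7}$$

This proves that the likelihood never decreases.

To see when $D$ vanishes, note that (5) is an equality at $x=\theta$. If $\theta_{i,v}>0$, the coordinate $x_{i,v}$ can move in both directions, so the two sides have the same derivative in it. Hence

$$\eta_{i,v}=\theta_{i,v}\,\frac{\partial\ln Z}{\partial x_{i,v}}(\theta).\tag{8}$$

If $\theta_{i,v}=0$, both sides of (8) are zero. It follows that $D$ is continuous on $\{\theta\in\Theta\mid L(\theta)>0\}$.

By (8), $\theta$ is stationary exactly when $\eta_{i,v}=c_i\theta_{i,v}$ for some constants $c_i$, and summing over $v$ forces $c_i=N_i$. So the three statements "$\theta$ is stationary", "$D(\theta)=0$" and "$\theta^+=\theta$" are equivalent.

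### 3.4 The Main Theorem

Write $\theta^{(0)},\theta^{(1)},\dots$ for the iterates, continued beyond the stopping test.

**Theorem 3.1** *Suppose that $DB$ and the support graphs for $G_1,\dots,G_T$ satisfy the five conditions, and that $L(\theta^{(0)})>0$.*

1. *Each iteration strictly increases $L$, unless it starts at a stationary point, which it leaves fixed. The algorithm stops within $1+|\ln L(\theta^{(0)})|/\varepsilon$ iterations.*
2. *Every limit point $\theta^*$ of the iterates is stationary, and $L(\theta^{(m)})\to L(\theta^*)$.*
3. *Let $B\subseteq\Theta$ be closed, let $\mu=\max_B L>0$, and suppose $L<\mu$ on the boundary of $B$ relative to $\Theta$. There is $c<\mu$ such that, if some iterate lies in $B$ and has likelihood above $c$, then every limit point maximizes $L$ on $B$ and is a local maximizer of $L$. In particular, the iterates converge to any strict local maximizer from all initial values close enough to it.*

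(Proof) The first assertion of Part 1 was shown in Subsection 3.3. Since $L\le1$, the gains in $\ln L$ add up to at most $|\ln L(\theta^{(0)})|$, which gives the second.

The same bound and (7) give $D(\theta^{(m)})\to0$. The iterates lie in the compact set $\{L\ge L(\theta^{(0)})\}$, on which $D$ is continuous. So $D(\theta^*)=0$, and $L(\theta^{(m)})\to L(\theta^*)$ by monotonicity. This is Part 2.

For Part 3 we use the fact that a real polynomial on an affine space has finitely many critical values (Milnor, 1968, Corollary 2.8). As $\Theta$ has finitely many faces, $L$ takes finitely many values at stationary points. Choose $c\in(0,\mu)$ above all such values less than $\mu$, and above all values of $L$ on the boundary of $B$.

The right side of (5) is concave in $x$, zero at $\theta$ and nonnegative at $\theta^+$. Thus $L\ge L(\theta)$ on the whole segment from $\theta$ to $\theta^+$. If $\theta\in B$ and $L(\theta)>c$, this segment cannot meet the boundary of $B$, so $\theta^+\in B$. Every limit point is therefore a stationary point in $B$ with likelihood above $c$, hence equal to $\mu$. It is not on the boundary of $B$, so it is a local maximizer.

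For a strict local maximizer, take as $B$ a closed ball of $\Theta$ around it on which it is the only maximizer. Initial values close enough to it have $L>c$, and it is then the only limit point. Q.E.D.

The choice $B=\Theta$ is allowed in Part 3. Thus, if the initial likelihood is high enough, every limit point is a global maximum likelihood estimate, even when the parameters are not identifiable.

## 4. Related Work and Discussion

### 4.1 Related Work

Earlier correctness proofs take one of two approaches. The *expectation approach* shows that the algorithm computes expected counts over complete derivations, and then appeals to the EM theorem (Dempster, Laird, & Rubin, 1977). Prescher (2001) follows it for the Inside-Outside algorithm, and Desana and Schnörr (2016) for sum-product networks. Sato and Kameya (2001) derive a naive EM algorithm over explanations, introduce outside probabilities as derivatives, and sketch why the two algorithms compute the same counts. For the formal argument they refer to Kameya (2000), which we have not consulted.

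The *differential approach* gives the shortest earlier proof known to us. The outside pass is reverse-mode differentiation, which yields (8) (Darwiche, 2003; Eisner, 2016). Ascent then follows from the growth theorem for polynomials with nonnegative coefficients (Baum & Eagon, 1967; Baum & Sell, 1968), or from the convexity of $\ln Z$ in the variables $\ln x_{i,v}$.

The work closest to ours is that of Zhao, Poupart, and Gordon (2016) on sum-product networks. They expand the network into a sum over trees, bound its logarithm by a tangent plane, and compute the plane by backpropagation. Inequality (5) is this tangent bound. Mensch and Blondel (2018) also combine convexity with backpropagation, for smoothed dynamic programs. The weights $\mathcal Q[\tau]\beta(\tau)/\beta(G_t)$ correspond to the *flows* of probabilistic circuits (see Liu, Shao, & Van den Broeck, 2025).

The steps after Lemma 3.1 use classical ideas. Improving a touching lower bound is the minorization principle (Hunter & Lange, 2004), and the second inequality in (7) is the usual Hellinger bound on relative entropy. Wu (1983) made clear that EM guarantees stationarity and not local maximality. Trapping the iterates by growth along a segment is due to Baum and Sell (1968).

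### 4.2 What Is Simplified

Written out in full, the differential approach needs an induction over the graph to justify backpropagation, followed by a separate inequality for the polynomial $Z$. The expectation approach must in addition match derivations with explanations. Lemma 3.1 carries the inequality through the induction itself, so Jensen's inequality is applied only to sums that the algorithm actually forms. The gradient formula (8) is then a by-product, and it is not needed for ascent.

What we offer as new is this proof, which we have not seen elsewhere. We make no such claim for (5) or (8). Bypassing explanations also has a logical benefit: Theorem 3.1 covers programs on which the graphical and naive algorithms differ, such as the one at the end of Appendix A.

## 5. Conclusion

We have derived the correctness of the graphical EM algorithm from one potential that never increases during the outside pass. The resulting inequality gives ascent, termination and stationarity of limit points under the original five conditions. It also gives local maximization from sufficiently good initial values, and the parity program shows that some restriction on the initial value is unavoidable.

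## Appendix A. Agreement with the Naive EM Algorithm

For an explanation $E$, let $\sigma_{i,v}(E)$ be the number of its atoms of the form $\mathtt{msw}(i,\cdot,v)$. The naive EM algorithm normalizes the counts

$$\eta^{\mathrm{naive}}_{i,v}=\sum_{t=1}^T\frac{1}{P_{DB}(G_t\mid\theta)}\sum_{E\text{ explains }G_t}P_{DB}(E\mid\theta)\,\sigma_{i,v}(E).$$

An *expansion* of $G_t$ is a tree with root $G_t$ in which each occurrence of a table atom selects one of its t-explanations and has the atoms of that t-explanation as children. Its *yield* is the list of switch atoms occurring in it.

**Proposition A.1** *Suppose, in addition to the five conditions, that no yield mentions the same trial $(i,n)$ twice. Then $\eta=\eta^{\mathrm{naive}}$ whenever $L(\theta)>0$, so the two algorithms produce the same iterates.*

(Proof) By (1) and induction on the graph, $G_t\in M(\nu)$ if and only if $\nu$ contains the yield of some expansion. In that case every t-explanation selected by the expansion is true in $M(\nu)$.

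Two different expansions select, at a topmost place where they differ, different t-explanations of the same atom. By t-exclusiveness, their yields are jointly true with probability zero. On the other hand, a yield $E$ involves distinct trials, so it has probability $\prod_{i,v}\theta_{i,v}^{\sigma_{i,v}(E)}$, which is positive for positive parameters. Hence the yield of one expansion never contains that of another. The yields are therefore exactly the explanations of $G_t$, each occurring once.

Multiplying out (2) now gives

$$\beta_x(G_t)=\sum_{E\text{ explains }G_t}\ \prod_{i,v}x_{i,v}^{\sigma_{i,v}(E)}.$$

Substitute this into (8). Q.E.D.

The additional hypothesis cannot be omitted. Take the coin of Subsection 3.1 and the following program, where `g` and `f` are observable and `h` is tabled.

```
g :- msw(c,1,1), h.      h :- msw(c,1,1).
f :- msw(c,1,0).         h :- msw(c,1,0).
```

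The atom `h` has probability one for every $p$, so it is independent of `msw(c,1,1)`, and all five conditions hold. Observe `g`, and let $0<p<1$. The only explanation is $\{\mathtt{msw(c,1,1)}\}$, so the naive counts for the values 1 and 0 are $(1,0)$ and the naive update is $p^+=1$. The outside pass gives the counts $(1+p,\,q)$ and the update $p^+=(1+p)/2$. The algorithms differ, although both increase $L=p$.

## References

Baum, L. E., & Eagon, J. A. (1967). An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the American Mathematical Society, 73*, 360–363.

Baum, L. E., & Sell, G. R. (1968). Growth transformations for functions on manifolds. *Pacific Journal of Mathematics, 27*(2), 211–227.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM, 50*(3), 280–305.

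Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B, 39*(1), 1–38.

Desana, M., & Schnörr, C. (2016). Learning arbitrary sum-product network leaves with expectation-maximization. arXiv:1604.07243.

Eisner, J. (2016). Inside-outside and forward-backward algorithms are just backprop. In *Proceedings of the Workshop on Structured Prediction for NLP*, 1–17.

Hunter, D. R., & Lange, K. (2004). A tutorial on MM algorithms. *The American Statistician, 58*(1), 30–37.

Kameya, Y. (2000). Ph.D. thesis, Tokyo Institute of Technology. Cited after Sato and Kameya (2001).

Liu, A., Shao, Z., & Van den Broeck, G. (2025). Rethinking probabilistic circuit parameter learning. arXiv:2505.19982.

Lloyd, J. W. (1984). *Foundations of Logic Programming*. Springer.

Mensch, A., & Blondel, M. (2018). Differentiable dynamic programming for structured prediction and attention. arXiv:1802.03676.

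Milnor, J. (1968). *Singular Points of Complex Hypersurfaces*. Princeton University Press.

Prescher, D. (2001). Inside-outside estimation meets dynamic EM. In *Proceedings of IWPT 2001*. arXiv:cs/0412016.

Sato, T., & Kameya, Y. (2001). Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research, 15*, 391–454. arXiv:1106.1797.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Annals of Statistics, 11*(1), 95–103.

Zhao, H., Poupart, P., & Gordon, G. (2016). A unified approach for learning the parameters of sum-product networks. In *Advances in Neural Information Processing Systems 29*. arXiv:1601.00318.
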